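\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sph}{\mathbb{S}^3}

\title{\bf Sharp curvature and speed limits for non-stop attitude maneuvers through overlapping cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained attitude maneuvers can be planned over overlapping cells, that is, open geodesic balls in $SO(3)$ of a common radius $\theta<\pi/2$. Tan and Dimarogonas constructed a $C^2$ reference trajectory that crosses such cells without stopping. In this work, we determine how gently and how fast this can be done in the worst case over the cells. First, the curvature threshold for joining any two attitudes in any connected union of cells is found in closed form. It is asymptotic to $(\sqrt5-1)/\theta$ for small cells. Second, if the angular acceleration is bounded in norm by $a$, then every angular speed below $\sqrt{2a\tan(\theta/2)}$ can be sustained between the first and the last cell of every sequence, and four cells show that this speed itself cannot. When the cells are visited in their planned order, coming within a relative gap $\varepsilon$ of this speed takes a worst-case time of exact order $\varepsilon^{-1/2}$.
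\end{abstract}

\section{Introduction}

A spacecraft with sensitive instruments must often reorient while keeping out of forbidden attitudes. One way to plan such a motion is to cover the safe part of $SO(3)$ by equal geodesic balls, called cells, and to search their adjacency graph \cite{tan2020constrained}. The resulting sequence of cells must then be turned into a trajectory. How fast a vehicle with limited acceleration can follow that trajectory depends on its curvature.

Two lines of work bear on this step: interpolation on manifolds and curvature-constrained planning. B\'ezier curves on Lie groups \cite{park1995,crouch1999} are easy to compute, and their acceleration can be reduced by numerical optimization \cite{bergmann2018}. These methods, however, do not say what is achievable over all curves. Curvature-constrained planning \cite{dubins1957} does provide such statements. The closest to ours is due to Bereg and Kirkpatrick \cite{bereg2005}, who found the exact width from which on every planar corridor admits a traversal of unit curvature. Reachability in a convex polygon is characterized in \cite{ahn2012}. Neither result covers a union of cells, which is three-dimensional, curved and non-convex, and may have arbitrarily thin necks.

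Tan and Dimarogonas \cite{tan2020cdc} removed the intermediate stops of \cite{tan2020constrained} by placing one quartic B\'ezier curve in each cell. Their trajectory is $C^2$ and stays in the cells. They give no bound on its curvature or on the speed it can sustain, and leave open how much another construction could gain.

In this work, we answer this question in the worst case over cells of a given radius $\theta\in(0,\pi/2)$. Let
\begin{equation}\label{eq:kstar}
\kappa^*=\tfrac12\cot\Big(\tfrac{\theta}{4}+\tfrac12\arcsin\big(\tfrac{\sqrt5-1}{2}\sin\tfrac\theta2\big)\Big).
\end{equation}
For every $\kappa>\kappa^*$, any two attitudes in a connected union of cells are joined inside it by a smooth path of curvature at most $\kappa$, however small the overlaps are. For every $\kappa<\kappa^*$, this fails for some union of two cells (Theorem~\ref{thm:curv}).

Two further results concern rest-to-rest maneuvers with $\|\dot\omega\|\le a$ (Theorem~\ref{thm:speed}): 1) the supremum of the angular speeds that can always be sustained outside the first and last cells is
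\begin{equation}\label{eq:vstar}
v^*=\sqrt{2a\tan(\theta/2)},
\end{equation}
and it is not attained; 2) when the cells are visited in order, sustaining the speed $v^*/\sqrt{1+\varepsilon}$ takes a worst-case time of order $\varepsilon^{-1/2}$ as $\varepsilon\to0$. Our trajectories may circle inside a cell and may cross themselves, and the lower bounds allow this as well. We know of no earlier determination of either threshold, on $SO(3)$ or for Euclidean balls.

\section{Preliminaries and problem formulation}

The Euclidean norm is denoted by $\|\cdot\|$. The distance between $R_1,R_2\in SO(3)$ is the rotation angle of $R_1^\top R_2$. A \emph{cell} is an open ball of radius $\theta\in(0,\pi/2)$, and two cells are \emph{adjacent} if they intersect. A curve with $\dot R=R[\omega]_\times$ has speed $\|\omega\|$. Where $\omega\ne0$, its curvature is $\kappa=\|\omega\times\dot\omega\|/\|\omega\|^3$, and
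\begin{equation}\label{eq:acc}
\|\dot\omega\|^2=\big(\tfrac{d}{dt}\|\omega\|\big)^2+\kappa^2\|\omega\|^4 .
\end{equation}
A \emph{path} is a unit-speed curve with Lipschitz derivative. Curvature bounds for paths are meant almost everywhere.

We work on the sphere $\Sph\subset\mathbb R^4$ of unit quaternions, with $\dist(x,y)=\arccos(x^\top y)$. The covering $\Sph\to SO(3)$ doubles lengths and halves curvatures. A cell lifts to two antipodal open balls of radius
\[
\rho=\theta/2\in(0,\pi/4).
\]
Unless stated otherwise, a \emph{ball} is a closed ball of radius $\rho$ in $\Sph$, and $c_i$ is the center of the ball $B_i$. Balls are strictly convex. If $c_i^\top c_j>0$ for all $i,j$, then no $B_i$ meets any $-B_j$, so every curve in the union of the corresponding cells lifts to $\cup_iB_i$.

For a path $q(s)$ in $\Sph$, the curvature vector $k=q''+q$ is orthogonal to $q$ and $q'$. Given $r\in(0,\pi/2)$, we call $q$ an \emph{$r$-curve} if $\|k\|\le\cot r$, or equivalently $\|q''\|\le1/\sin r$. The $r$-curves are the lifts of the paths of curvature at most $\frac12\cot r$. A circle of spherical radius $r$ in a great $2$-sphere has curvature $\cot r$. An \emph{arc path} is a $C^1$ concatenation of finitely many circular or geodesic arcs.

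By the Arzel\`a--Ascoli theorem, any sequence of $r$-curves has a subsequence whose lengths converge in $[0,\infty]$ and which converges locally in $C^1$ to an $r$-curve. If the limiting length is finite, the end points converge too. We call such a curve a \emph{limit curve}.

The following estimates are classical and go back to Schwarz; see \cite{dubins1961}.

\begin{lem}\label{lem:chord}
Let $X:[0,L]\to\mathbb R^4$ be a path with $\|X''\|\le1/\ell$. If $L\le2\pi\ell$, then $\|X(L)-X(0)\|\ge2\ell\sin\frac{L}{2\ell}$. If $0<L\le\pi\ell/2$, then the angle between $X'(0)$ and $X(L)-X(0)$ is at most $\frac{L}{2\ell}$.
\end{lem}
\begin{proof}
The angle between $X'(s)$ and $X'(t)$ is at most $|s-t|/\ell$. Integrating the component of $X'$ along $X'(L/2)$ gives the first claim. For the second, the component of the chord along $X'(0)$ is at least $\ell\sin(L/\ell)$, and its orthogonal component has norm at most $\ell(1-\cos(L/\ell))$.
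\end{proof}

\begin{lem}\label{lem:smooth}
Let $q$ be an arc path and $\eta>0$. There is a smooth regular curve in $\Sph$ with the same end points, $\eta$-close to $q$ in $C^1$, whose curvature at each $s$ exceeds the largest curvature of $q$ on $[s-\eta,s+\eta]$ by at most $\eta$.
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Problem formulation}

Consider cells $S_1,\dots,S_m$, $m\ge2$, with consecutive ones adjacent, attitudes $R_0\in S_1$ and $R_f\in S_m$, and a bound $a>0$. A \emph{maneuver} is a $C^2$ curve $R:[0,T]\to\cup_iS_i$ from $R_0$ to $R_f$ such that $\omega$ and $\dot\omega$ vanish at both ends and $\|\dot\omega\|\le a$. It is thus a solution of \cite[Problem 1]{tan2020cdc} with bounded acceleration.

A maneuver is \emph{ordered} if there are times $0=t_0\le\dots\le t_m=T$ with $R([t_{i-1},t_i])\subset S_i$, as is the case for the curve of \cite{tan2020cdc}. It \emph{sustains the speed $v$} if $\|\omega(t)\|\ge v$ whenever $R(t)\notin S_1\cup S_m$.

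\begin{prob}(\textbf{curvature limit})\label{prob:1}
Find the infimum of all $\kappa$ such that any two distinct attitudes in any connected union of cells are joined in it by a path of curvature at most $\kappa$.
\end{prob}

\begin{prob}(\textbf{speed limit})\label{prob:2}
Find the supremum of all $v$ such that, for every sequence of cells and all $R_0,R_f$, some maneuver sustains the speed $v$. Determine how the duration of ordered maneuvers grows near this limit.
\end{prob}

Section~\ref{sec:curv} treats Problem~\ref{prob:1}, and Section~\ref{sec:speed} treats Problem~\ref{prob:2}. Our constructions need no separation of the cell centers. In our counterexamples the centers are more than $\theta$ apart, as required in \cite{tan2020cdc}.

\section{Curvature limit over cells}\label{sec:curv}

In this section, we show that a path which has become tangent to the boundary of one cell can be continued to any other cell. The threshold \eqref{eq:kstar} comes from the difficulty of becoming tangent in the first place.

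\subsection{Curves in one cell}

For an $r$-curve $q$ and a point $c\in\Sph$, called the \emph{pole}, define
\begin{equation}\label{eq:fw}
f=c^\top q,\quad \delta=\arccos f,\quad w=\sqrt{\sin^2\delta-f'^2}.
\end{equation}
Here $w$ is the norm of the component of $c$ orthogonal to $q$ and $q'$, so it is Lipschitz. If $\alpha$ is the angle between $q'$ and the geodesic through $c$ and $q$, then $w=\sin\delta\sin\alpha$.

\begin{lem}\label{lem:radial}
The following hold for every pole.
\begin{enumerate}
\item[i.] $|w'|\le|f'|\cot r$ almost everywhere.
\item[ii.] If $\delta(s_0)<r$, $f'(s_0)\le0$, and $\delta<2r-\delta(s_0)$ on $[s_0,s_1]$, then $f'<0$ on $(s_0,s_1]$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $f''=-f+c^\top k$ and $|c^\top k|\le w\cot r$. Differentiating $w^2=1-f^2-f'^2$ gives $ww'=-f'c^\top k$. As $w'=0$ almost everywhere on $\{w=0\}$, Property i follows.

Near $s_0$ we have $f''\le-\cos\delta+\cot r\sin\delta<0$, so $f'<0$ just after $s_0$. Suppose that $f'$ has a first zero $s\in(s_0,s_1]$, and put $\delta_0=\delta(s_0)<\delta_1=\delta(s)$. Then $w(s)=\sin\delta_1$ and $w(s_0)\le\sin\delta_0$, so Property i gives
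\[
\sin\delta_1-\sin\delta_0\le(\cos\delta_0-\cos\delta_1)\cot r .
\]
This says $\cot\frac{\delta_0+\delta_1}{2}\le\cot r$, that is, $\delta_1\ge2r-\delta_0$, a contradiction.
\end{proof}

For the rest of this section let $\rho/2<r<\rho$, and put
\[
\sigma=2r-\rho\in(0,r),\qquad \ell=\sin r .
\]
The \emph{core} of a ball is the set of points at distance less than $\sigma$ from its center. Property iii below is a counterpart of the planar result \cite[Lemma 5]{ahn2012}.

\begin{lem}\label{lem:core}
Let $q$ be an $r$-curve in a ball $B$, and let $z=q(s_0)$ be at distance $\delta_0<\sigma$ from the center. Then
\begin{enumerate}
\item[i.] $\dist(z,q(s))$ has positive derivative for $s>s_0$;
\item[ii.] $|s-s_0|\le L_0$ on the whole domain of $q$, where $L_0<\pi\ell$ depends only on $\rho,r,\delta_0$;
\item[iii.] $q$ is nowhere tangent to $\partial B$.
\end{enumerate}
\end{lem}
\begin{proof}
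All points of $B$ are within $\rho+\delta_0<2r$ of $z$. Thus Property i is Lemma~\ref{lem:radial}.ii with pole $z$. Moreover, $\|q(s)-z\|\le2\sin\frac{\rho+\delta_0}{2}<2\ell$. By Lemma~\ref{lem:chord}, $|s-s_0|$ never reaches $\pi\ell$, and it is at most $L_0=2\ell\arcsin(\ell^{-1}\sin\frac{\rho+\delta_0}{2})$.

Suppose that $q$ is tangent to $\partial B$ at $s_1$. Reversing $q$ if needed, let $s_1>s_0$. Take the center of $B$ as the pole, and let $s_2<s_1$ maximize $f$ on $[s_0,s_1]$. Then $f'(s_2)\le0$, $\delta(s_2)<\sigma$, and $\delta\le\rho<2r-\delta(s_2)$. Lemma~\ref{lem:radial}.ii gives $f'(s_1)<0$, which contradicts tangency.
\end{proof}

An \emph{orbit state} of $B$ is a point of $\partial B$ together with a unit vector tangent to $\partial B$ there. From a point $z\in B$ at distance $\delta$ from the center, an orbit state is reached by a \emph{half turn}: a half circle whose diameter runs from $z$ through the center to $\partial B$. Its initial direction can be any direction orthogonal to that diameter. A half turn lies in $B$ and has radius $(\rho+\delta)/2$, so it is an $r$-curve whenever $z$ is outside the core.

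\subsection{Transfer through a set of cells}

Controllability of the Dubins vehicle on a sphere is known \cite{chitour2005}. The growth of its path lengths under small curvature bounds is noted in \cite{darbha2022}, and the count of alternating rotations below is in the spirit of \cite{lowenthal1971}. What matters here is that, in dimension three, two intersecting spheres always share a tangent direction.

\begin{prop}\label{prop:transfer}
Let $B_1,\dots,B_m$ be balls, consecutive ones intersecting, and let $\lambda\in(0,\pi/4]$. Any orbit state of $B_1$ is joined to any orbit state of $B_m$ by an arc path that runs through $\partial B_1,\dots,\partial B_m$ in order, with curvature at most $(1+\tan^2\lambda)\cot\rho$ and length at most $25m\rho/\lambda$.
\end{prop}
\begin{proof}
The boundaries of two intersecting equal balls meet. At a common point, their tangent planes lie in a three-dimensional space and hence share a unit vector. So $B_i$ and $B_{i+1}$ have a common orbit state, and it suffices to treat $m=1$.

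The boundary is a round $2$-sphere of Euclidean radius $\sin\rho$. Rescale it to the unit sphere of $\mathbb R^3$. To the state with position $n$ and direction $e$, associate the axes
\[
u_\pm=\cos\lambda\,(n\times e)\pm\sin\lambda\,n .
\]
They make an angle $2\lambda$ and together determine the state. Since $u_\pm\times n=e\cos\lambda$, rotating the state about either axis moves it forward along a circle of geodesic curvature $\tan\lambda$. During one revolution about one axis, the other axis takes every position at angle $2\lambda$ from it.

Two arcs can therefore move $u_+$ to any position within an angle $4\lambda$. After at most $2\lceil\pi/(4\lambda)\rceil$ arcs, $u_+$ has its target value, and one more arc reaches the target state. In the original scale the length is at most $2\pi(\frac{\pi}{2\lambda}+3)\sin\rho\le25\rho/\lambda$.

The normal curvature of $\partial B_1$ in $\Sph$ is $\cot\rho$. Hence $\|k\|^2=\cot^2\rho+\tan^2\lambda/\sin^2\rho\le(1+2\tan^2\lambda)\cot^2\rho$, where we used $\cos^2\rho>1/2$.
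\end{proof}

\subsection{Capture and trapping in two cells}

Both directions of the theorem rest on the following identity, verified in the Appendix:
\begin{multline}\label{eq:golden}
\cos\rho\cos r-\sin\rho\cos r\tan(\rho-r)-\cos(r+\sigma)\\
=\frac{\sin^2\sigma+\sin\sigma\sin\rho-\sin^2\rho}{\cos(\rho-r)} .
\end{multline}
Let $r^*\in(\rho/2,\rho)$ be the value of $r$ at which $\sin\sigma=\frac{\sqrt5-1}{2}\sin\rho$. The right side of \eqref{eq:golden} vanishes at $r=r^*$ and is positive for $r>r^*$. Note that $\kappa^*=\frac12\cot r^*$.

The two-arc entry in Step 1 below is modeled on the right-left starts of \cite{ahn2012}.

\begin{prop}\label{prop:capture}
Let $r=r^*$, let the balls $B_1,B_2$ intersect, and let $x\in B_1\setminus B_2$. Then some arc path in $B_1\cup B_2$ is an $r$-curve and leads from $x$ to an orbit state of $B_1$ or $B_2$.
\end{prop}
\begin{proof}
If $x$ is outside the core of $B_1$, a half turn suffices. Assume that $x$ is in the core, and define $\alpha^*\in(0,\pi/2)$ by $\sin\alpha^*=\cot r\tan(\rho-r)$. The \emph{entry angle} at a point of $\partial B_2$ is the angle between the direction of motion and the inward normal.

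\emph{Step 1: an entry angle $\alpha\in[\alpha^*,\pi/2]$ suffices.} For $\alpha=\pi/2$ we already have an orbit state. Otherwise let $p$ be the entry point and $e$ the direction. In the great $2$-sphere spanned by $p,e,c_2$, let $n$ be the unit vector orthogonal to $p$ and $e$ with $c_2^\top n=-\sin\rho\sin\alpha$. Follow the circle of radius $r$ about $o=p\cos r+n\sin r$. By \eqref{eq:golden},
\[
c_2^\top o=\cos\rho\cos r-\sin\rho\sin r\sin\alpha\le\cos(r+\sigma).
\]
Along the circle, the distance to $c_2$ decreases to its minimum $\dist(o,c_2)-r\ge\sigma$. There the direction is orthogonal to the radius, and a half turn completes the path.

\emph{Step 2: such an angle can be reached.} The set $A=B_1\cap\partial B_2$ is a spherical cap, possibly a single point. It is connected and contains a point $p_0\in\partial B_1$. For $p\in A$, the geodesic from $x$ to $p$ lies in $B_1$, and its entry angle $\alpha(p)\in[0,\pi]$ is continuous in $p$. A geodesic from $x$ to $B_1\cap B_2$ first meets $B_2$ at a point with $\alpha(p)\le\pi/2$. So either some $\alpha(p)$ lies in $[\alpha^*,\pi/2]$ and we are done, or $\alpha(p_0)<\alpha^*$.

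In the latter case put $t=\dist(x,p_0)>\rho-\sigma=2(\rho-r)$. In a great $2$-sphere containing $x,p_0,c_2$, let $A_\beta$, $0\le\beta\le\alpha^*$, be the minor circular arc from $x$ to $p_0$ that makes the angle $\beta$ with the geodesic. Choose its side so that its entry angle is $\alpha(p_0)+\beta$. Its curvature is
\[
\sin\beta\cot(t/2)\le\sin\alpha^*\cot(\rho-r)=\cot r .
\]
The arc $A_0$ meets $\partial B_1$ only at $p_0$, and does so transversally. This property is open in $\beta$. At a first $\beta$ where it failed, $A_\beta$ would lie in $B_1$ and be tangent to $\partial B_1$, contrary to Lemma~\ref{lem:core}.iii. Hence all $A_\beta$ lie in $B_1$, and we take $\beta=\alpha^*-\alpha(p_0)$.
\end{proof}

\begin{prop}\label{prop:trap}
Let $r^*<r<\rho$, and let the balls $B_1,B_2$ meet in a single point $p$. There are $x\in\operatorname{int}B_1$ and $y\in\partial B_2$ such that every $r$-curve in $B_1\cup B_2$ starting at $x$ has finite length and misses $y$.
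\end{prop}
\begin{proof}
The right side of \eqref{eq:golden} is positive. By continuity there are $t\in(\rho-\sigma,\rho)$ and $\sigma'\in(0,\sigma)$ with
\[
\Delta:=\cos\rho\cos r-\sin\rho\cos r\tan\tfrac t2-\cos(r+\sigma')>0 .
\]
Let $x$ be the point of the geodesic from $c_1$ to $p$ at distance $t$ from $p$. It lies in the core of $B_1$.

Let $q$ be an $r$-curve from $x$. Until it reaches $p$ it lies in $B_1$, and this part has finite length by Lemma~\ref{lem:core}.ii. Suppose that it first reaches $p$ at $s=0$. The points $x,p,c_2$ lie on one geodesic, so Lemma~\ref{lem:core}.i shows that the entry angle $\alpha$ is less than $\pi/2$. With pole $x$, the function $f$ is monotone on this part and $w$ starts at zero. Lemma~\ref{lem:radial}.i then gives $\sin t\sin\alpha\le(1-\cos t)\cot r$, that is,
\begin{equation}\label{eq:entry}
\sin\alpha\le\cot r\tan(t/2).
\end{equation}

Now take the pole $c_2$ and put $\Phi=f\cos r-w\sin r$. We have $f'(0)>0$, and $\Phi(0)\ge\cos(r+\sigma')+\Delta$ by \eqref{eq:entry}. By Lemma~\ref{lem:radial}.i, $\Phi$ does not decrease as long as $f'\ge0$. As long as also $\delta\ge\sigma'$,
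\[
f'=\sqrt{\sin^2\delta-w^2}\ge\sin\delta-w=\frac{\Phi-\cos(r+\delta)}{\sin r}\ge\Delta .
\]
Thus $q$ moves inward at a rate bounded away from zero, until it either ends or reaches $\delta=\sigma'$ at some $s_0\ge\rho-\sigma'$.

In the second case let $J$ be the largest interval starting at $0$ on which $q\in B_2$. Lemma~\ref{lem:core}.ii, applied at $s_0$, gives $J\subset[0,2L_0]$ with $2L_0<2\pi\ell$. By Lemma~\ref{lem:chord},
\[
\|q(s)-p\|\ge\gamma\quad\text{for all } s\in J,\ s\ge s_0,
\]
where $\gamma>0$ depends only on $\rho,r,\sigma'$. The curve can leave $B_2$ only through $p$, so $J$ is all of its remaining domain, and its length is finite. In all cases $q$ misses every $y\in\partial B_2$ with $0<\|y-p\|<\gamma$.
\end{proof}

\begin{thm}\label{thm:curv}
Let $\theta\in(0,\pi/2)$, and let $\kappa^*$ be given by \eqref{eq:kstar}.
\begin{enumerate}
\item[i.] If $\kappa>\kappa^*$, then any two distinct attitudes in a connected union of cells are joined in that union by a $C^\infty$ path of curvature at most $\kappa$.
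\item[ii.] If $\kappa<\kappa^*$, then there are adjacent cells $S_1,S_2$ and attitudes $R_0\in S_1$, $R_f\in S_2$ that are joined by no path in $S_1\cup S_2$ of curvature at most $\kappa$.
\end{enumerate}
\end{thm}
\begin{proof}
For Property i, join the attitudes by a finite sequence of adjacent cells and lift it to $\Sph$. Shrink the lifts to closed balls $B_1,\dots,B_m$ of radius $\rho'<\rho$. For $\rho'$ close to $\rho$, consecutive balls still intersect, the lifted attitudes $x,y$ lie in $B_1,B_m$, and the value $r^*$ belonging to $\rho'$ satisfies $\frac12\cot r^*<\kappa$.

If $x\in B_m$ or $y\in B_1$, a geodesic suffices. Otherwise $x\in B_i\setminus B_{i+1}$ for some $i$, and Proposition~\ref{prop:capture} leads from $x$ to an orbit state. Likewise, after reversal, some orbit state leads to $y$. Join the two states by Proposition~\ref{prop:transfer}, with $\lambda$ so small that $(1+\tan^2\lambda)\cot\rho'\le\cot r^*$. The resulting arc path is a compact subset of the open lifted cells, so Lemma~\ref{lem:smooth} gives the claim.

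For Property ii, we may increase $\kappa$ and assume $\kappa=\frac12\cot r$ with $r^*<r<\rho$. Take $B_1,B_2,x,y$ from Proposition~\ref{prop:trap}. Move $c_2$ toward $c_1$ by $\eta>0$, and choose $y_\eta$ in the interior of the moved ball with $y_\eta\to y$ as $\eta\to0$. The two open balls project to adjacent cells. Suppose that the projections of $x$ and $y_\eta$ could be joined along a sequence $\eta\to0$. A limit curve of the lifts would be an $r$-curve in $B_1\cup B_2$ from $x$ that has infinite length or ends at $y$. Both are impossible.
\end{proof}

\section{Speed limit over cells}\label{sec:speed}

In this section, we turn to Problem~\ref{prob:2}. A maneuver may move slowly in its first and last cells, so it can leave the core by a sharp turn. The obstruction of Proposition~\ref{prop:trap} then disappears. The relevant curvature becomes that of the cell boundary,
\[
\kappa_\theta=\tfrac12\cot\rho=a/(v^*)^2 ,
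\]
and our obstruction uses four cells.

\subsection{Long curves in one cell}

Let $q$ be a path in a ball with center $c$, and suppose that
\begin{equation}\label{eq:mu}
\|q''\|^2\sin^2\rho\le1+\mu,\qquad\mu\ge0 .
\end{equation}
The case $\mu=0$ corresponds to curvature at most $\kappa_\theta$ in $SO(3)$. We call length divided by $\sin\rho$ \emph{scaled length}, and define
\[
X(s)=\frac{q(s\sin\rho)-c\cos\rho}{\sin\rho},\qquad h=\frac{1-\|X\|^2}{2}.
\]
Then $\|X'\|=1$ and $\|X''\|^2\le1+\mu$. Also $h\ge0$, with equality exactly on the boundary of the ball.

As in the total curvature inequality for curves in a ball \cite{chakerian1962}, we use $X^\top X''=-1-h''$. For $E=X''+X$ it gives
\begin{equation}\label{eq:E}
\|E\|^2\le\mu-2(h''+h).
\end{equation}
In particular $h''+h\le\mu/2$. Whenever $[s,s+\pi]$ lies in the domain, it follows that
\begin{equation}\label{eq:sturm}
h(s)+h(s+\pi)=\int_0^\pi(h''+h)(s+t)\sin t\,dt\le\mu .
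\end{equation}
Since $h>0$ in the interior of the ball, we obtain the following.

\begin{lem}\label{lem:pi}
A path in the interior of a ball that satisfies \eqref{eq:mu} with $\mu=0$ has scaled length less than $\pi$.
\end{lem}

\subsection{A tetrahedron of cells}

Choose $c_1,\dots,c_4\in\Sph$ with $c_i^\top c_j=\cos\theta$ for $i\ne j$. They exist because this Gram matrix has smallest eigenvalue $1-\cos\theta>0$. The balls $B_i$ touch pairwise at the points $p_{ij}=(c_i+c_j)/(2\cos\rho)$.

\begin{prop}\label{prop:tetra}
Let $0\le\mu\le10^{-3}\cos\theta$. Let a path $q$ satisfying \eqref{eq:mu} run from $p_{12}$ to $p_{23}$ in $B_2$, and then to $p_{34}$ in $B_3$. Then $\mu>0$, and one of the two pieces has scaled length greater than $\max\{\pi,1/(50\sqrt\mu)\}$.
\end{prop}
\begin{proof}
Let $e$ be the direction of $q$ at the junction. Parametrize both pieces starting from the junction. For each of them, define $X,h,E$ on $[0,L]$ using its own ball. Then $h(0)=h(L)=0$. The two values of $h'(0)$ are $-c_2^\top e\cot\rho$ and $c_3^\top e\cot\rho$. They are equal, because $e$ is orthogonal to $c_2+c_3$.

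\emph{Step 1: one piece is long.} Put $\ell=(1+\mu)^{-1/2}$. Each chord has scaled length $1/\cos\rho$, which is less than $\sqrt2\,\ell$ since $\mu<\cos\theta$. By Lemma~\ref{lem:chord}, each piece is either \emph{short}, with $L<\pi\ell/2$, or \emph{long}, with $L>3\pi\ell/2>\pi+1$.

If both were short, the same lemma would show that $p_{23}-p_{12}$ and $p_{34}-p_{23}$ each make an angle less than $\pi/4$ with $e$. This is impossible, since they are parallel to the orthogonal vectors $c_3-c_1$ and $c_4-c_2$.

\emph{Step 2: end slopes.} On a long piece, \eqref{eq:sturm} gives $h\le\mu$ on $[0,1]$ and on $[L-1,L]$. Since $h''=-1-X^\top X''\ge-4$, we have $h(s)\ge h'(0)s-2s^2$. Taking $s=\sqrt\mu$, and arguing in the same way at $L$, yields
\begin{equation}\label{eq:slope}
0\le h'(0)\le3\sqrt\mu,\qquad0\le-h'(L)\le3\sqrt\mu .
\end{equation}
For $\mu=0$ this holds because $h$ vanishes near both ends. The bound on $h'(0)$ carries over to the other piece.

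\emph{Step 3: motion out of the plane.} Let $N\in\mathbb R^4$ be a unit vector orthogonal to $c_2,c_3,e$. On either piece $N^\top X(0)=N^\top X'(0)=0$, so
\begin{equation}\label{eq:zeta}
\zeta:=N^\top X(L)=\int_0^L\sin(L-t)\,N^\top E(t)\,dt .
\end{equation}
The two values of $\zeta$ are $N^\top c_1/\sin\theta$ and $N^\top c_4/\sin\theta$. The eigenvalue bound for the Gram matrix gives $\sum_i(N^\top c_i)^2\ge1-\cos\theta$. Hence the two values of $\zeta^2$ add up to at least $1/(1+\cos\theta)>1/2$, and one piece has $\zeta^2>1/4$.

This piece cannot be short. Indeed, for $L<\pi/2$, the Cauchy--Schwarz inequality and \eqref{eq:E}, \eqref{eq:slope} give
\begin{align*}
\zeta^2&\le\int_0^L\sin(L-t)\|E\|^2dt\le\mu+2h'(0)\sin L\\
&\le\mu+6\sqrt\mu<1/4 .
\end{align*}
So it is long, and the same inequalities give
\[
\tfrac14<\zeta^2\le L\int_0^L\|E\|^2dt\le\mu L^2+12\sqrt\mu\,L .
\]
This forces $\sqrt\mu\,L>1/50$.
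\end{proof}

\subsection{Time parameterization and the sharp limit}

\begin{thm}\label{thm:speed}
Let $\theta\in(0,\pi/2)$ and $a>0$. Let $v^*$ be given by \eqref{eq:vstar}, and put $v_\varepsilon=v^*/\sqrt{1+\varepsilon}$.
\begin{enumerate}
\item[i.] For $0<\varepsilon\le1$, every sequence of $m$ cells, and all $R_0\in S_1$, $R_f\in S_m$, some ordered $C^\infty$ maneuver sustains the speed $v_\varepsilon$, has $\omega\ne0$ on $(0,T)$, and satisfies
\[
T\le\frac{C\,m\,\theta}{v^*\sqrt\varepsilon},
\]
where $C$ is an absolute constant.
\item[ii.] There is a sequence of four cells in which no maneuver, ordered or not, sustains the speed $v^*$.
\item[iii.] For each $0<\varepsilon\le(\cos\theta)/3000$, there is a sequence of four cells in which every ordered maneuver that sustains the speed $v_\varepsilon$ satisfies
\[
T\ge\frac{\theta}{300\,v^*\sqrt\varepsilon}.
\]
\end{enumerate}
Properties ii and iii hold for all $R_0\in S_1$ and $R_f\in S_4$.
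\end{thm}
\begin{proof}
\emph{Property i.} Fix a smooth nondecreasing function $\psi$ that is zero exactly on $(-\infty,0]$ and equals one on $[1,\infty)$. Put
\[
T_0=32\,v_\varepsilon\max\psi'/(a\sqrt\varepsilon).
\]
Shrink the lifted cells to radius $\rho'$ as in the proof of Theorem~\ref{thm:curv}, with $\cot\rho'\le(1+\varepsilon/8)\cot\rho$. In the rest of this part, lengths and curvatures are measured in $SO(3)$.

Start from $R_0$ with a half turn in $B_1$. Its length is at most $\pi\theta$, and its curvature is at most $\frac12\cot(\rho'/2)\le\frac98(1+\sqrt2)\kappa_\theta<3\kappa_\theta$. Continue along a great circle of $\partial B_1$ for a length $v_\varepsilon T_0+\theta$. Do the same backward from $R_f$ in $B_m$. Join the two orbit states by Proposition~\ref{prop:transfer} with $\tan^2\lambda=\varepsilon/8$, so that $\lambda\ge\sqrt\varepsilon/4$.

Since $(1+\varepsilon/8)^2<1+\varepsilon/2$, Lemma~\ref{lem:smooth} gives a smooth path through the cells in order with the following properties. Its curvature is at most $3\kappa_\theta$ within length $4\theta$ of its ends, and at most $(1+\varepsilon/2)\kappa_\theta$ elsewhere. Its end portions of length $v_\varepsilon T_0$ lie in $S_1$ and $S_m$. Its total length is $2v_\varepsilon T_0+O(m\theta/\sqrt\varepsilon)$.

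Traverse it with speed $v_\varepsilon\psi(t/T_0)$, and brake symmetrically at the end. The speed equals $v_\varepsilon$ outside $S_1\cup S_m$, and its derivative is at most $a\sqrt\varepsilon/32$ in absolute value. Within length $4\theta$ of the ends we thus have $\|\omega\|^2\le a\theta/4\le(v^*)^2/4$, so $\kappa\|\omega\|^2\le3a/4$. Elsewhere $\kappa\|\omega\|^2\le a(1+\varepsilon/2)/(1+\varepsilon)$. Both bounds are at most $a(1-\varepsilon/4)$, so \eqref{eq:acc} gives
\[
\|\dot\omega\|^2\le a^2\big(\varepsilon/1024+1-\varepsilon/4\big)\le a^2 .
\]
Finally, $T\le4T_0+O(m\theta/(v^*\sqrt\varepsilon))$, and $T_0=O(\theta/(v^*\sqrt\varepsilon))$ because $(v^*)^2\le2a\theta$. All implied constants are absolute.

\emph{The four cells.} Perturb the tetrahedron by replacing $c_i^\top c_{i+1}$ with $\cos(\theta-\eta)$ for $i=1,2,3$, and keep the other inner products. The columns of the square root of the Gram matrix give such centers, continuously in small $\eta\ge0$. For $\eta>0$, the corresponding open cells $S_1,\dots,S_4$ intersect exactly in consecutive pairs. As $\eta\to0$, the closed overlaps of consecutive lifts shrink to $p_{12},p_{23},p_{34}$.

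By \eqref{eq:acc}, speed at least $v_\varepsilon$ implies $\kappa\le(1+\varepsilon)\kappa_\theta$. For $0\le\varepsilon\le1$, the lifted path then satisfies \eqref{eq:mu} with $\mu=3\varepsilon$, since $\sin^2\rho+(1+\varepsilon)^2\cos^2\rho\le1+3\varepsilon$.

\emph{Property ii.} Suppose that maneuvers sustaining $v^*$ exist along a sequence $\eta\to0$. Put $t_b=\inf\{t:R(t)\in S_4\}$ and $t_a=\sup\{t<t_b:R(t)\in S_1\}$. On $[t_a,t_b]$ the maneuver is outside $S_1\cup S_4$. There it lies in $S_2\cup S_3$, and its lift satisfies \eqref{eq:mu} with $\mu=0$. A limit curve $q$ of these lifts starts at $p_{12}$, lies in $B_2\cup B_3$, and either has infinite length or ends at $p_{34}$.

On a compact interval where $q$ avoids $p_{23}$, the approximating curves eventually lie in a single open ball. By Lemma~\ref{lem:pi}, every interval where $q$ avoids $p_{23}$ therefore has scaled length at most $\pi$. By Lemma~\ref{lem:chord}, two visits to $p_{23}$ are at least $2\pi$ apart in scaled length. Hence $q$ visits $p_{23}$ at most once and has finite length. It then runs from $p_{12}$ to $p_{23}$ in $B_2$ and on to $p_{34}$ in $B_3$. This contradicts Proposition~\ref{prop:tetra} with $\mu=0$.

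\emph{Property iii.} For an ordered maneuver, put $t_a=\sup\{t\le t_2:R(t)\in S_1\}$ and $t_b=\inf\{t\ge t_2:R(t)\in S_4\}$. The pieces on $[t_a,t_2]$ and $[t_2,t_b]$ lie in $S_2$ and $S_3$, respectively, and avoid $S_1\cup S_4$. Let $\Lambda=\max\{\pi,1/(50\sqrt{3\varepsilon})\}$. For all small $\eta$, every ordered maneuver sustaining $v_\varepsilon$ has one such piece whose lift has scaled length greater than $\Lambda$. Otherwise a limit curve would contradict Proposition~\ref{prop:tetra}.

It remains to bound the speed on that piece from above. Each of its points lies in a subarc of scaled length $\pi$, which has length $2\pi\sin\rho$ in $SO(3)$. By Lemma~\ref{lem:pi}, the subarc contains a point with $\kappa>\kappa_\theta$, and there $\|\omega\|<v^*$. The derivative of $\|\omega\|^2$ with respect to length is at most $2a$ in absolute value. Throughout the piece, therefore,
\[
\|\omega\|^2\le(v^*)^2+4\pi a\sin\rho\le(1+2\pi)(v^*)^2<9(v^*)^2 .
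\]
Thus $T\ge2\Lambda\sin\rho/(3v^*)$, and $2\sin\rho\ge0.9\,\theta$ gives the claim.
\end{proof}

\begin{rem}
The factor $m$ in Property i is also necessary if cells may recur in the sequence. Take $S_1S_2S_3S_4S_3S_2S_1\cdots S_4$ with $m=6j+4$. The proof of Property iii does not use the boundary conditions, and the four cells are symmetric under reversal of their labels. The proof thus applies to each of the $(m-1)/3$ sweeps and gives $T\ge(m-1)\theta/(900v^*\sqrt\varepsilon)$.
\end{rem}

\begin{rem}
For a body whose inertia is a multiple of the identity, $\|\dot\omega\|\le a$ is exactly a norm bound on the torque. For other bodies, Theorem~\ref{thm:speed} concerns the acceleration of the reference, and we claim no sharp torque threshold.
\end{rem}

\section{Numerical comparison}

In this section, we evaluate the limits and compare them with the B\'ezier construction. For the radius $\theta=20^\circ$ used in \cite{tan2020cdc}, the formulas give $\kappa^*\approx3.52$, $\kappa_\theta\approx2.84$ and $v^*\approx0.594\sqrt a$. As $\theta\to0$, we have $\theta\kappa^*\to\sqrt5-1$ and $\theta\kappa_\theta\to1$.

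Apply the construction of \cite{tan2020cdc} to the four cells of Theorem~\ref{thm:speed}, and let $\theta\to0$ and $\eta/\theta\to0$. In normal coordinates at the center of $S_2$, scaled by $1/\theta$, the second piece converges in $C^2$ to a Euclidean quartic. Its control points are $x_0,x_0/2,0,x_4/2,x_4$, where $x_0,x_4$ are unit vectors at an angle of $60^\circ$. At its midpoint, the velocity is $x_4-x_0$ and the acceleration is $3(x_0+x_4)$.

The curvature there is hence $(3\sqrt3+o(1))/\theta$, which is about $4.2\,\kappa^*$. By \eqref{eq:acc}, no time parameterization of that curve sustains more than $(27^{-1/4}+o(1))v^*\approx0.44\,v^*$.

\section{Conclusion}

In this paper, we found the worst-case curvature threshold $\kappa^*$ for joining two attitudes in a connected union of equal cells. We also found the worst-case speed threshold $v^*$ for crossing a sequence of such cells under a norm bound on the angular acceleration. Explicit smooth trajectories approach both thresholds, and examples with two and four cells show that neither can be improved. For ordered maneuvers, the worst-case duration grows as the inverse square root of the gap to $v^*$. We have not determined this rate for maneuvers that may return freely to earlier cells.

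\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Extend $q$ by geodesics at both ends, and convolve it in $\mathbb R^4$ with a nonnegative mollifier of small support. Add an affine function of $s$ to restore the end points, and call the result $g$. As the support shrinks, $g\to q$ in $C^1$, and $\|g''(s)\|$ is at most the supremum of $\|q''\|$ near $s$.

Since $q^\top q''=-1$ almost everywhere and $q''$ is bounded, $g^\top g''\to-1$ uniformly. Hence $\|g\|^2\to1$ in $C^2$. The curve $\tilde q=g/\|g\|$ therefore satisfies $\tilde q\to q$ in $C^1$ and $\tilde q''-g''\to0$ uniformly. Its curvature in $\Sph$ is at most $(\|\tilde q''\|^2/\|\tilde q'\|^4-1)^{1/2}$, while that of $q$ is $(\|q''\|^2-1)^{1/2}$. This proves the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:golden}]
The left side, multiplied by $\cos(\rho-r)$, equals
\[
\cos r\cos(2\rho-r)-\cos(r+\sigma)\cos(\rho-r).
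\]
Using $2r=\rho+\sigma$, this becomes
\[
\tfrac12\big[\cos2\rho+\cos(\rho-\sigma)-\cos(\rho+\sigma)-\cos2\sigma\big],
\]
which is $\sin^2\sigma+\sin\sigma\sin\rho-\sin^2\rho$.
\end{proof}

\end{document}
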